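\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Well-posedness and a Necessary and Sufficient Maximum Principle for Mean Field Type Control Problems with Nonlinear Volatility Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider mean field type control problems whose drift and possibly degenerate volatility are Lipschitz functions of the state, the control and their joint law. The control set is closed and convex, and the costs are semiconvex, of quadratic growth, and contain a term $\lambda|v|^2$. We prove that there is a unique optimal control once $\lambda$ exceeds a multiple of the sum of three defects: the nonconvexity of the costs, the curvature of the drift, and the nonconvexity of the volatility in the order of covariances. If the defects vanish, the volatility can still be nonlinear in all its arguments, and the result holds for every $\lambda>0$ and every horizon without any differentiability. Otherwise we also assume that the costs and the covariance are semiconcave and, if the drift is nonlinear, that the data are Lipschitz in the $L^1$ sense. For continuously differentiable data, the maximum principle together with pointwise constraints on the adjoint processes is then necessary and sufficient. Examples show that the order of the threshold is optimal, and that neither the convexity of the volatility in the first case nor the extra hypothesis for nonlinear drifts can be dropped.
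\end{abstract}

\section{Introduction}

The maximum principle turns a mean field type control problem into a system of forward-backward stochastic differential equations (FBSDEs). As a necessary condition it is known in great generality; see Buckdahn-Li-Ma \cite{BLM}, Acciaio-Backhoff-Carmona \cite{ABC} and Spille-Stannat \cite{SS}. Sufficiency and well-posedness on an arbitrary horizon are more delicate. Carmona-Delarue \cite{CD15}, Bensoussan-Huang-Yam \cite{BHY} and Bensoussan-Huang-Tang-Yam \cite{BHTY1} obtain them for affine dynamics and convex costs. Affine dynamics are unavoidable if the Lagrangian is to be convex for all values of the adjoint variables, as noted by Frikha-Haouas \cite{FH}. Further global results, in which the volatility is absent, affine or uncontrolled, are due to Bensoussan-Wong-Yam-Yuan \cite{BWYY}, Bensoussan-Huang-Tang-Yam \cite{BHTY2} and Ouyang-Pham \cite{OP}. The closest work is Bensoussan-Huang-Tang-Yam \cite{BHTY3}. It treats smooth, nonlinear, controlled volatilities under structural conditions that yield a cone property for the adjoint processes. It also covers jumps and the regularity of the value function, and our results do not contain it.

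Our starting point is the well-posedness theorem in Section 6 of \cite{BHY}. There the dynamics are affine in the control, and the running cost is convex in the control with modulus $\lambda$. The theorem asserts the existence of a unique optimal control in two cases: for large $\lambda$, and for every $\lambda>0$ when the dynamics are fully affine and the costs are convex. We prove a single theorem with a threshold $\lambda_0=C\delta$, where $\delta$ is the sum of the three defects described in the abstract. It has the following consequences.
\begin{itemize}
\item For an affine drift and convex costs, the volatility need not be affine: it suffices that it be Lipschitz and convex. For instance, $|v|$, $\sqrt{1+x^2+v^2+\operatorname{Var}(m)}$ and $\int|x-y|\,dm(y)$ are allowed, for every $\lambda>0$ and every horizon. The cost is then in general not a convex function of the control.
\item For large $\lambda$ and costs with Lipschitz derivatives, any Lipschitz volatility $\sigma$ is allowed whose covariance $\sigma\sigma^*$ has a Lipschitz derivative. The drift may be nonlinear, with a Lipschitz derivative, if the data are also Lipschitz in the $L^1$ sense. An extra hypothesis of this kind is needed: Proposition \ref{prop}(c) shows that the large-$\lambda$ assertion of \cite{BHY} fails for nonlinear drifts without one.
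\item In both cases, for continuously differentiable data, the maximum principle becomes necessary and sufficient once pointwise constraints on the adjoint pair $(P,Q)$ are added. In the scalar convex case they say that $\sigma Q\ge0$, and that $Q=0$ where $\sigma=0$.
\end{itemize}
No nondegeneracy or rank condition is used. To our knowledge, the first item is new for controlled volatilities, and the second is new in this generality.

The method is to bound the optimal value by the cost of an arbitrary It\^o process, plus a price for its violation of the dynamics. In the convex case, excess noise is free. Averages of two controlled processes violate the dynamics only to second order, and this replaces convexity of the cost functional. Several ingredients come from elsewhere. Convexity of a volatility in the order of covariances, and its propagation along an Euler scheme, are from Liu-Pag\`es \cite{LP} and Jourdain-Pag\`es \cite{JP}. Pag\`es-Yeo \cite{PY} use them in a discrete control problem with uncontrolled volatility. Jensen's inequality for law invariant convex functionals is classical \cite{Dana}. Pricing a constraint in this way is the idea of exact penalization \cite{Clarke}. Strong convexity in the control was used to obtain semiconvexity of value functions by de Feo-\'Swi\k{e}ch-Wessels \cite{FSW}.

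Sections \ref{sec:2} and \ref{sec:3} fix the notation and the problem. Section \ref{sec:4} states the comparison lemma and derives the necessary condition. Section \ref{sec:5} proves well-posedness and sufficiency. Section \ref{sec:6} returns to the model of \cite{BHY} and gives the counterexamples. The comparison lemma is proved in the Appendix.

\section{Problem Setting and Notations}\label{sec:2}

\subsection{Wasserstein space and matrices}

Let $\mathcal P_2(\R^p)$ be the set of probability measures on $\R^p$ with finite second moment, and let $W_1,W_2$ be the Wasserstein distances. The law of a random vector $\eta$ is $\PP_\eta$. Matrices carry the Frobenius norm and the inner product $M\cdot M'=\tr(M^*M')$, where $*$ denotes transposition. Symmetric matrices are ordered by $\preceq$, and $S=S^+-S^-$ is the decomposition into positive and negative parts. We use the convention $0\cdot\infty=0$.

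\subsection{Hilbert spaces and functionals of laws}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_T$ for the norm of $L^2([0,T]\times\Omega)$. A functional $\varphi(\eta)$ is \emph{law invariant} if it depends only on $\PP_\eta$. It is then defined on $L^2$ of every probability space, and we call it convex if it is convex on each of these. Two elementary facts will be used.

First, if $\varphi+\kappa\|\cdot\|^2$ is convex and $|\varphi|\le c(1+\|\cdot\|^2)$, then
\begin{equation}\label{lip}
|\varphi(\eta)-\varphi(\eta')|\le c'(1+\|\eta\|+\|\eta'\|)\|\eta-\eta'\|,\qquad
\varphi(\eta)\ge-\kappa\|\eta\|^2-c'(1+\|\eta\|),
\end{equation}
where $c'$ is a numerical multiple of $c+\kappa$. This follows by bounding the subgradients of $\varphi+\kappa\|\cdot\|^2$.

Second, let $\psi(X,V)$ be law invariant, continuous and convex in $V$. If $X$ is $\cG$-measurable, then
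\begin{equation}\label{jensen}
\psi(X,\E[V|\cG])\le\psi(X,V).
\end{equation}
Indeed, let $V^1,V^2,\dots$ be copies of $V$ that are conditionally i.i.d.\ given $\cG$. Each $(X,V^j)$ has the law of $(X,V)$, and the averages of the $V^j$ converge to $\E[V|\cG]$ in $L^2$.

\subsection{Wiener process and filtrations}

Let $w$ be a $k$-dimensional Wiener process independent of a $\sigma$-field $\cF_0$, and let $(\cF_s)$ be the augmented filtration generated by $\cF_0$ and $w$. The space $\mathcal H_m$ of \cite{BHY} is $L^2(\R^n\times\Omega,m\otimes\PP)$, and the measure $X\otimes m$ used there is the law of $X$ on that product. We absorb the factor $\R^n$ into $\Omega$ and $\cF_0$, and we start at time $0$.

\section{Formulation of the Control Problem}\label{sec:3}

\subsection{Problem formulation}

Let $U\subset\R^d$ be nonempty, closed and convex. The drift and the volatility are Borel maps
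\[
(f,\sigma):\R^{n+d}\times\mathcal P_2(\R^{n+d})\times[0,T]\to\R^n\times\R^{n\times k}.
\]
A \emph{control} is a progressively measurable $U$-valued process $v$ with $\|v\|_T<\infty$. For $\xi\in L^2(\cF_0;\R^n)$, the state solves
\[
dX(s)=f(z(s),\PP_{z(s)},s)\,ds+\sigma(z(s),\PP_{z(s)},s)\,dw(s),\qquad X(0)=\xi,
\]
where $z(s)=(X(s),v(s))$.

\subsection{Control problem in Hilbert spaces}

For $z=(X,V)\in L^2(\Omega;\R^{n+d})$, set $F(z,s)=f(z,\PP_z,s)$ and $A(z,s)=\sigma(z,\PP_z,s)$. The running cost is
\[
G(z,s)=\lambda\|V\|^2+G_0(z,s),\qquad\lambda>0,
\]
and the terminal cost is $G_T(X)$. The functionals $G_0$ and $G_T$ are law invariant, and are Borel functions of the law and of $s$. For any pair of processes $(Y,v)$, put
\[
\cJ(Y,v)=\int_0^TG(Y(s),v(s),s)\,ds+G_T(Y(T)).
\]
Our problem is
\begin{equation}\label{P}
\Phi(\xi):=\inf_vJ_\xi(v),\qquad J_\xi(v):=\cJ(X,v),\qquad dX=F(X,v,s)\,ds+A(X,v,s)\,dw,\quad X(0)=\xi.
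\end{equation}

\section{Necessary Condition for Control Problem \eqref{P} on Hilbert Spaces}\label{sec:4}

A \emph{segment} consists of a time $s$, two points $z_0,z_1\in\R^n\times U$, and two square integrable $\R^n\times U$-valued random vectors $\zeta_0,\zeta_1$ on a common probability space. For $\theta\in[0,1]$ we write $z_\theta=(1-\theta)z_0+\theta z_1$, and likewise $\zeta_\theta$. We set
\[
\sigma_\theta=\sigma(z_\theta,\PP_{\zeta_\theta},s),\qquad\bar\sigma_\theta=(1-\theta)\sigma_0+\theta\sigma_1,\qquad
r_\theta=\theta(1-\theta)\big(|z_1-z_0|^2+\|\zeta_1-\zeta_0\|^2\big),
\]
and define $f_\theta,\bar f_\theta$ in the same way.

The assumptions involve constants $L>0$, $\kappa,\delta_1,\delta_2\in[0,\infty)$ and $\Lambda\in(0,\infty]$. The \emph{total defect} is
\[
\delta:=\kappa+\delta_1+\delta_2.
\]
We require $\delta\le\Lambda$. \emph{The value $\Lambda=\infty$ is allowed only if $\delta=0$}, and then the conditions containing $\Lambda$ are void.

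\medskip\noindent
\textbf{(A1)} For $\phi=f$ and $\phi=\sigma$, we have $|\phi(0,\PP_0,s)|\le L$ and
\[
|\phi(z,\mu,s)-\phi(z',\mu',s)|\le L\big(|z-z'|+W_2(\mu,\mu')\big).
\]
\textbf{(A2)} We have $|G_0(z,s)|\le L(1+\|z\|^2)$ and $|G_T(X)|\le L(1+\|X\|^2)$. The functionals $G_0(z,s)+\kappa\|z\|^2$ and $G_T(X)+\kappa\|X\|^2$ are convex. The functionals $\Lambda\|X\|^2-G_0(X,V,s)$ and $\Lambda\|X\|^2-G_T(X)$ are convex in $X$.

\smallskip\noindent
\textbf{(A3)} For every segment and every $\theta\in[0,1]$,
\[
|\bar f_\theta-f_\theta|\le\delta_1r_\theta,\qquad
-\delta_2r_\theta I\ \preceq\ \bar\sigma_\theta\bar\sigma_\theta^*-\sigma_\theta\sigma_\theta^*\ \preceq\ \Lambda r_\theta I.
\]
\textbf{(A4)} If $\delta_1>0$, then (A1) holds with $W_1$ in place of $W_2$, and
\[
|G_0(X,V,s)-G_0(X',V,s)|+|G_T(X)-G_T(X')|\le L\,\E|X-X'|.
\]

For $\delta=0$ and $\Lambda=\infty$, the only requirement on $\sigma$ besides (A1) is the convexity inequality $\sigma_\theta\sigma_\theta^*\preceq\bar\sigma_\theta\bar\sigma_\theta^*$. Note also that $L$ and $\Lambda$ do not constrain $\lambda$. The letter $C$ denotes constants depending only on $(L,\Lambda,T,n)$, or only on $(L,T,n)$ if $\Lambda=\infty$.

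By the standard theory of Lipschitz McKean-Vlasov equations \cite[Chapter 4]{CD18}, the state is well defined. Writing $\Delta$ for the difference between two controlled systems, we have
\begin{equation}\label{sde}
\sup_s\|X(s)\|\le C(1+\|\xi\|+\|v\|_T),\qquad\sup_s\|\Delta X(s)\|\le C(\|\Delta\xi\|+\|\Delta v\|_T).
\end{equation}
By \eqref{lip}, $J_\xi$ is continuous for $\|\cdot\|_T$.

We compare $\Phi$ with the cost of processes that do not obey the dynamics. A \emph{trial process} lives on any filtered probability space carrying a Wiener process $B$ of any finite dimension. It has the form
\begin{equation}\label{trial}
dY=[F(Y,v,s)+e]\,ds+Z\,dB,\qquad Y(0)\in L^2,
\end{equation}
where $v,e,Z$ are progressively measurable and square integrable, and $v$ is $U$-valued. Its \emph{covariance gap} is
\[
\Sigma=ZZ^*-A(Y,v,s)A(Y,v,s)^*.
\]
Given $\alpha\in[0,\infty)$ and $\beta\in(0,\infty]$, define for symmetric $n\times n$ matrices
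\begin{equation}\label{pi}
\pi(S)=\alpha\tr S^++\beta\tr S^-=\sup_{-\alpha I\preceq\Gamma\preceq\beta I}\big(-\tr(\Gamma S)\big),
\end{equation}
the supremum being over symmetric $\Gamma$. The function $\pi$ is subadditive and positively homogeneous. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem}
Assume (A1)--(A4). There is a constant $C_0$, with the same dependence as $C$, for which the following holds. Let $\alpha=C_0\delta$. Let $\beta=C_0$ if $\Lambda<\infty$, and $\beta=\infty$ otherwise. Let $K$ be a suitable constant depending only on $(L,T)$ if $\delta_1>0$, and $K=\infty$ otherwise.

If $\lambda>C_0\delta$, then $\Phi$ is law invariant, has quadratic growth, and does not depend on the choice of $\cF_0$. Moreover, every trial process satisfies
\begin{equation}\label{comp}
\Phi(Y(0))\le\cJ(Y,v)+\E\int_0^T\big[K|e|+\pi(\Sigma)\big]\,ds.
\end{equation}
\end{lemma}

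We fix these values of $\alpha,\beta,K$ and put
\[
\gamma=\kappa+2K\delta_1+2n(\alpha\Lambda+\beta\delta_2)\le C\delta.
\]
By \eqref{sde}, there is a constant $C_1\ge C_0$, with the same dependence as $C$, such that the threshold
\[
\lambda_0:=C_1\delta
\]
satisfies, for any two controlled systems,
\begin{equation}\label{l0}
\kappa\|\Delta X(T)\|^2+\gamma\|\Delta z\|_T^2\le\lambda_0\big(\|\Delta\xi\|^2+\|\Delta v\|_T^2\big).
\end{equation}

Differentiability is needed only to write down the maximum principle.

\medskip\noindent
\textbf{(A5)} For each $s$, the maps $(z,\zeta)\mapsto(f,\sigma)(z,\PP_\zeta,s)$ on $\R^{n+d}\times L^2$, and the functionals $G_0(\cdot,s)$ and $G_T$ on $L^2$, are continuously Fr\'echet differentiable.
\medskip

We use jointly measurable versions of the derivatives, represented by Lions derivatives \cite[Chapter 5]{CD18}. Thus
\[
DA(z,s)\tilde z=\partial_z\sigma(z,\PP_z,s)\tilde z+\bar\E\big[\partial_\mu\sigma(z,\PP_z,s)(\bar z)\bar{\tilde z}\big],
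\]
where bars denote an independent copy, and similarly for $DF$. These operators are bounded on $L^2$ by (A1). The Lagrangian is
\[
\cL(z,s;P,Q)=(P,F(z,s))+(Q,A(z,s))+G(z,s).
\]
Let $u$ be a control with state $X$, and let $z=(X,u)$. The adjoint pair $(P,Q)$ is the unique square integrable adapted solution of the linear equation
\begin{equation}\label{adj}
P(s)=DG_T(X(T))+\int_s^TD_X\cL(z(r),r;P(r),Q(r))\,dr-\int_s^TQ(r)\,dw(r).
\end{equation}

We record a duality identity. Consider a trial process with $Y(0)=\xi$, $B=(w,w')$ and $Z=[Z_1,Z_2]$, where $w'$ is an independent Wiener process. Put $z'=(Y,v)$ and $\Delta z=z'-z$, and omit $s$ from the notation. Let
\[
R_F=F(z')-F(z)-DF(z)\Delta z,\qquad R_A=A(z')-A(z)-DA(z)\Delta z.
\]
Let $R$ be the corresponding first order remainder of the cost:
\[
R=\cJ(Y,v)-J_\xi(u)-\int_0^T(DG(z),\Delta z)\,ds-\big(DG_T(X(T)),Y(T)-X(T)\big).
\]
Since $P$ has no $w'$ component, It\^o's formula for $P\cdot(Y-X)$ gives
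\begin{equation}\label{dual}
\cJ(Y,v)-J_\xi(u)=R+\int_0^T\Big[(D_V\cL,v-u)+(P,R_F+e)+\big(Q,R_A+Z_1-A(z')\big)\Big]ds.
\end{equation}
Here and below, $D_V\cL$ is evaluated at $(z,s;P,Q)$. Finally, for $M\in\R^{n\times k}$ define the closed convex set
\[
\cK(M)=\overline{\{2\Gamma M:\ \Gamma=\Gamma^*,\ -\alpha I\preceq\Gamma\preceq\beta I\}}.
\]
By \eqref{pi}, its support function is given by
\begin{equation}\label{supp}
\sup_{q\in\cK(M)}(-q\cdot D)=\pi(DM^*+MD^*).
\end{equation}

\begin{theorem}\label{nec}
Assume (A1)--(A5) and $\lambda>\lambda_0$. If $u$ is optimal, then $ds\otimes d\PP$-a.e.,
\begin{gather}
D_V\cL\cdot(y-u)\ge0\quad\text{for all }y\in U,\label{mp1}\\
|P|\le K,\qquad Q\in\cK\big(A(X,u,s)\big).\label{mp2}
\end{gather}
\end{theorem}

Condition \eqref{mp1} is the usual one. For $U=\R^d$ it reads $D_V\cL=0$, as in \cite{BHY}. Condition \eqref{mp2} is the addition that will make the principle sufficient.

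\begin{proof}
Write $\hat A=A(X,u,s)$. Fix a control $v$ and square integrable progressive processes $e,D$ such that $K|e|+\pi(D\hat A^*+\hat AD^*)$ is integrable. For $\epsilon\in(0,1)$, put $v^\epsilon=u+\epsilon(v-u)$. Let $w'$ be an independent $k$-dimensional Wiener process, and solve the Lipschitz equation
\[
dY=[F(Y,v^\epsilon)+\epsilon e]\,ds+[A(Y,v^\epsilon)+\epsilon D]\,dw+[A(Y,v^\epsilon)-\hat A]\,dw',\qquad Y(0)=\xi.
\]
Gr\"onwall's inequality gives $\sup_s\|Y(s)-X(s)\|=O(\epsilon)$. Hence $H:=A(Y,v^\epsilon)-\hat A$ satisfies $\|H\|_T=O(\epsilon)$.

The $w'$ term is chosen to complete a square in the covariance gap:
\[
\Sigma=\epsilon(D\hat A^*+\hat AD^*)+(H+\epsilon D)(H+\epsilon D)^*.
\]
Therefore $\pi(\Sigma)\le\epsilon\,\pi(D\hat A^*+\hat AD^*)+\alpha|H+\epsilon D|^2$. Since $J_\xi(u)=\Phi(\xi)$, Lemma \ref{lem} yields
\begin{equation}\label{n1}
0\le\cJ(Y,v^\epsilon)-J_\xi(u)+\epsilon\,\E\int_0^T\big[K|e|+\pi(D\hat A^*+\hat AD^*)\big]ds+O(\epsilon^2).
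\end{equation}

We apply \eqref{dual} to this process. By (A1) and (A5),
\[
|R_F|+|R_A|\le\rho_\epsilon\,(|\Delta z|+\|\Delta z\|),
\]
where $\rho_\epsilon$ is uniformly bounded and tends to $0$ in $ds\otimes d\PP$-measure. As $\|\Delta z\|_T=O(\epsilon)$, the Cauchy-Schwarz inequality and dominated convergence show that the terms with $R_F$ and $R_A$ are $o(\epsilon)$. Likewise $R=o(\epsilon)$, because $DG$ and $DG_T$ are continuous and have linear growth by \eqref{lip}. Dividing \eqref{n1} by $\epsilon$ and letting $\epsilon\to0$, we obtain
\[
0\le\E\int_0^T\Big[D_V\cL\cdot(v-u)+P\cdot e+K|e|+Q\cdot D+\pi(D\hat A^*+\hat AD^*)\Big]ds.
\]

Take $e=0$ and $D=0$, and let $v$ equal a constant $y\in U$ on an arbitrary progressive set and $u$ elsewhere. Letting $y$ range over a countable dense subset of $U$ gives \eqref{mp1}. If $K<\infty$, the choice $v=u$, $D=0$, $e=-P\mathbf 1_{\{|P|>K\}}$ gives $|P|\le K$.

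Finally, let $Q'$ be the projection of $Q$ onto $\cK(\hat A)$. It is a Borel function of $(Q,\hat A)$: it is the limit as $j\to\infty$ of the continuous functions obtained by replacing $\beta$ with $\min(\beta,j)$. Take $v=u$, $e=0$ and $D=Q'-Q$. We have $|D|\le|Q|$ because $0\in\cK(\hat A)$. By \eqref{supp} and the projection property, $\pi(D\hat A^*+\hat AD^*)=-Q'\cdot D$, which is integrable. The integrand above is then $-|D|^2$, so $D=0$.
\end{proof}

\section{Sufficient Condition for Control Problem \eqref{P} on Hilbert Spaces}\label{sec:5}

We first prove well-posedness. No derivatives are needed.

\begin{theorem}\label{wp}
Assume (A1)--(A4) and $\lambda>\lambda_0=C_1\delta$. In particular, if $\delta=0$, then $\lambda>0$ and $T>0$ are arbitrary. For every $\xi\in L^2(\cF_0;\R^n)$, Problem \eqref{P} has a unique optimal control $u$, and
\begin{equation}\label{growth}
J_\xi(v)-J_\xi(u)\ge(\lambda-\lambda_0)\|v-u\|_T^2\qquad\text{for every control }v.
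\end{equation}
The control $u$ is adapted to the filtration generated by $\xi$ and $w$, and it is a locally $\frac12$-H\"older function of $\xi$. The functional $\Phi+\lambda_0\|\cdot\|^2$ is convex.
\end{theorem}

\begin{proof}
For $j=0,1$, let $X_j$ be the state with initial value $\xi_j$ and control $v_j$, and let $z_j=(X_j,v_j)$. Denote by $\xi_\theta,X_\theta,v_\theta,z_\theta$ the convex combinations, and put $\vartheta=\theta(1-\theta)$. Then $(X_\theta,v_\theta)$ is a trial process with $B=w$ and
\[
e=(1-\theta)F(z_0)+\theta F(z_1)-F(z_\theta),\qquad Z=(1-\theta)A(z_0)+\theta A(z_1).
\]
Apply (A3) at each $(s,\omega)$, with the points $z_j(s,\omega)$ and the random vectors $z_j(s)$. This gives
\[
\E\big[K|e|+\pi(\Sigma)\big]\le2\vartheta\big[K\delta_1+n(\alpha\Lambda+\beta\delta_2)\big]\|\Delta z\|^2.
\]
By (A2),
\[
\cJ(X_\theta,v_\theta)\le(1-\theta)J_{\xi_0}(v_0)+\theta J_{\xi_1}(v_1)+\vartheta\big[\kappa\|\Delta z\|_T^2+\kappa\|\Delta X(T)\|^2-\lambda\|\Delta v\|_T^2\big].
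\]
Lemma \ref{lem} and \eqref{l0} now yield
\begin{equation}\label{key}
\Phi(\xi_\theta)\le(1-\theta)J_{\xi_0}(v_0)+\theta J_{\xi_1}(v_1)-\vartheta\big[(\lambda-\lambda_0)\|\Delta v\|_T^2-\lambda_0\|\Delta\xi\|^2\big].
\end{equation}

Take $\xi_0=\xi_1=\xi$ and $\theta=\frac12$. Then \eqref{key} shows that every minimizing sequence is Cauchy. Its limit $u$ is a control, and it is optimal because $J_\xi$ is continuous. Next take $v_0=u$ and $v_1=v$, divide by $\theta$, and let $\theta\to0$. This gives \eqref{growth}, and hence uniqueness.

The same argument applies with $\cF_0$ replaced by $\sigma(\xi)$. By Lemma \ref{lem} the value is unchanged, so the resulting control is $u$.

Taking infima in \eqref{key} shows that $\Phi+\lambda_0\|\cdot\|^2$ is convex. By \eqref{lip}, $\Phi$ is then Lipschitz on bounded sets. Using \eqref{key} with $\theta=\frac12$ and the two optimal controls gives the H\"older estimate.
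\end{proof}

Equations \eqref{P} and \eqref{adj} form the system of FBSDEs
\begin{equation}\label{FB}
\left\{\begin{aligned}
dX&=F(X,u,s)\,ds+A(X,u,s)\,dw,&X(0)&=\xi,\\
dP&=-D_X\cL(X,u,s;P,Q)\,ds+Q\,dw,&P(T)&=DG_T(X(T)).
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{suf}
Assume (A1)--(A5) and $\lambda>\lambda_0$. A control is optimal if and only if it satisfies \eqref{mp1} and \eqref{mp2}. Consequently, \eqref{FB} has exactly one square integrable adapted solution $(X,u,P,Q)$, with $u$ valued in $U$, that satisfies \eqref{mp1} and \eqref{mp2}. If $F$ and $A$ are affine, condition \eqref{mp2} may be omitted.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{nec}. Suppose that $u$ satisfies \eqref{mp1} and \eqref{mp2}. Let $v$ be any control and $Y$ its state. We use \eqref{dual} with $e=0$, $Z_1=A(Y,v)$ and $Z_2=0$.

Put $\hat A=A(X,u)$ and $r=|\Delta z|^2+\|\Delta z\|^2$. Along the segment from $z$ to $z'$, as $\theta\to0$,
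\[
\bar f_\theta-f_\theta=\theta R_F+o(\theta),\qquad
\bar\sigma_\theta\bar\sigma_\theta^*-\sigma_\theta\sigma_\theta^*=\theta(R_A\hat A^*+\hat AR_A^*)+o(\theta).
\]
Hence (A3) gives
\[
|R_F|\le\delta_1r,\qquad-\delta_2rI\preceq R_A\hat A^*+\hat AR_A^*\preceq\Lambda rI.
\]
By \eqref{mp2} and \eqref{supp},
\[
P\cdot R_F\ge-K\delta_1r,\qquad Q\cdot R_A\ge-\pi(R_A\hat A^*+\hat AR_A^*)\ge-n(\alpha\Lambda+\beta\delta_2)r.
\]
By (A2), $R\ge\lambda\|v-u\|_T^2-\kappa\|\Delta z\|_T^2-\kappa\|\Delta X(T)\|^2$. We insert these bounds and \eqref{mp1} into \eqref{dual}, and use $\E r=2\|\Delta z\|^2$ and \eqref{l0}. The result is
\[
J_\xi(v)-J_\xi(u)\ge(\lambda-\lambda_0)\|v-u\|_T^2,
\]
so $u$ is optimal. If $F$ and $A$ are affine, then $R_F=R_A=0$ and \eqref{mp2} is not used.

The statement on \eqref{FB} follows from Theorem \ref{wp}, since $u$ determines $(X,P,Q)$.
\end{proof}

\section{Application to Mean Field Type Control Problems}\label{sec:6}

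We specialize to the model of \cite{BHY}. Thus $U=\R^d$, and the coefficients $f(x,m,v,s)$ and $\sigma(x,m,v,s)$ depend on the law $m$ of the state only. The costs are
\[
G_0(X,V,s)=\E\,g_0(X,\PP_X,V,s),\qquad G_T(X)=\E\,g_T(X,\PP_X),\qquad g=\lambda|v|^2+g_0.
\]
\textbf{(B1)} Assumption (A1) holds with a constant $l$. The functionals $G_0,G_T$ satisfy the quadratic bounds of (A2) with the same constant.

\smallskip\noindent
\textbf{(B2)} The drift is affine in $(x,\int y\,dm(y),v)$, and $G_0,G_T$ are convex. Each column of $\sigma$ is either affine in the same sense, or of the form $\rho_j(x,m,v,s)e_j(s)$, where $e_j(s)\in\R^n$ and $\rho_j\ge0$ is convex along segments.

\smallskip\noindent
\textbf{(B3)} The functions $f$ and $\sigma\sigma^*$, regarded as functions of $(z,\zeta)\in\R^{n+d}\times L^2$, and the functionals $G_0,G_T$ have $l$-Lipschitz Fr\'echet derivatives. Either $f$ is affine, or the Lipschitz conditions of (A4) hold with the constant $l$.

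\begin{theorem}\label{app}
Assume (B1) and one of the following:
\begin{enumerate}
\item[(a)] (B2) holds, and $\lambda>0$ is arbitrary;
\item[(b)] (B3) holds, and $\lambda$ exceeds a constant depending only on $(l,T,n)$.
\end{enumerate}
Then the mean field type control problem has a unique optimal control for every square integrable initial state.

Suppose that the coefficients also satisfy the differentiability hypotheses of \cite[Section 6]{BHY}. Put $\mathsf L(x,m,v,s;p,q)=p\cdot f+q\cdot\sigma+g$ and $m_s=\PP_{X(s)}$. Then the optimal control is the component $u$ of the unique solution of
\begin{align*}
&dX=f(X,m_s,u,s)\,ds+\sigma(X,m_s,u,s)\,dw,\qquad X(0)=\xi,\\
&dP=-\Big\{D_x\mathsf L(X,m_s,u,s;P,Q)+\bar\E\big[\partial_m\mathsf L(\bar X,m_s,\bar u,s;\bar P,\bar Q)(X)\big]\Big\}ds+Q\,dw,\\
&P(T)=D_xg_T(X(T),m_T)+\bar\E\big[\partial_mg_T(\bar X(T),m_T)(X(T))\big],\\
&D_v\mathsf L(X,m_s,u,s;P,Q)=0,\qquad|P|\le K,\qquad Q\in\cK\big(\sigma(X,m_s,u,s)\big).
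\end{align*}
In case (a), we have $K=\infty$, $\alpha=0$ and $\beta=\infty$.
\end{theorem}

\begin{proof}
In case (a), the affine columns contribute nothing to the difference in (A3). Summing over the other columns,
\[
\bar\sigma_\theta\bar\sigma_\theta^*-\sigma_\theta\sigma_\theta^*=\sum_j\big(\bar\rho_{j,\theta}^{\,2}-\rho_{j,\theta}^2\big)e_je_j^*\succeq0.
\]
So (A1)--(A4) hold with $\delta=0$ and $\Lambda=\infty$.

In case (b), use the identity
\[
\bar\sigma_\theta\bar\sigma_\theta^*-\sigma_\theta\sigma_\theta^*=\big[(1-\theta)\sigma_0\sigma_0^*+\theta\sigma_1\sigma_1^*-\sigma_\theta\sigma_\theta^*\big]-\theta(1-\theta)(\sigma_1-\sigma_0)(\sigma_1-\sigma_0)^*.
\]
The bracket has norm at most $\frac l2r_\theta$, and the last term has norm at most $2l^2r_\theta$. So (A1)--(A4) hold with $\kappa=l/2$, $\delta_1\in\{0,l/2\}$, $\delta_2=l/2+2l^2$ and $\Lambda=\delta$.

The differentiability hypotheses of \cite{BHY} give (A5), and the chain rule gives the displayed form of \eqref{FB}. Theorems \ref{wp} and \ref{suf} conclude the proof.
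\end{proof}

Case (a) contains the theorem of \cite{BHY} for affine dynamics and convex costs. The three volatilities listed in the Introduction satisfy (B1) and (B2), since each is a norm of an affine function of $(z,\zeta)$. We now test the hypotheses.

\begin{proposition}\label{prop}
Let $U=\R^d$ and $k=1$.
\begin{enumerate}
\item[(a)] Let $n=d=T=1$, $\xi=0$ and $f=0$, and let $\sigma=\sigma(v)\ge0$ be Lipschitz. Fix $\lambda>0$. The optimal control is unique for all convex $G_0,G_T$ of quadratic growth if and only if $\sigma$ is convex.
\item[(b)] Let $n=d=T=1$, $\xi=0$, $f=0$, $\sigma=1+\epsilon\cos v$ with $0<\epsilon\le1$, $G_0=0$ and $G_T=\|X\|^2$. Then (A1)--(A4) hold with $\delta=2\epsilon$ and $\Lambda=2$, and uniqueness fails for $\lambda\le\delta/2$. So the threshold cannot be of smaller order than $\delta$.
\item[(c)] Let $n=2$, $d=T=1$, $f=(v,\cos x_1)$, $\sigma=0$, $G_0=0$ and $G_T=\E X_2^2$. Then (A1)--(A3) hold. For every $\lambda>0$, there is no unique optimal control for $\xi=(0,c)$ with $c>3\lambda$. So (A4) cannot be dropped.
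\item[(d)] Let $n=1$, $d=T=2$, $\xi=0$, $f=v_1$, $\sigma=\sqrt{1+v_2^2}$, $G_0=0$ and $G_T=\|X\|^2$. Then $\delta=0$, but $J_\xi$ is not convex for any $\lambda>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $\sigma$ is convex, apply Theorem \ref{wp}. If it is not, choose $j>0$ so large that $\phi(y)=\lambda y^2+j\sigma(y)$ is not convex. Let $c$ be a subgradient of the convex envelope of $\phi$ at a point where the envelope differs from $\phi$. Then $\phi(y)-cy$ has at least two minimizers. For $G_0=-c\,\E V$ and $G_T=j\|X\|$,
\[
J_0(v)=\E\int_0^1(\lambda v^2-cv)\,ds+j\Big(\E\int_0^1\sigma(v)^2ds\Big)^{1/2}\ge\E\int_0^1(\phi(v)-cv)\,ds,
\]
with equality for constant controls. Both minimizers are therefore optimal controls.

(b) We have $|\bar\sigma_\theta-\sigma_\theta|\le\epsilon r_\theta/2$ and $|\bar\sigma_\theta+\sigma_\theta|\le4$, which gives (A3). Moreover,
\[
J_0(v)=\E\int_0^1\big[\lambda v^2+(1+\epsilon\cos v)^2\big]ds.
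\]
The integrand is even and coercive. Its second derivative at $0$ is $2\lambda-2\epsilon(1+\epsilon)<0$, so it has two minimizers.

(c) Since $J_\xi(-v)=J_\xi(v)$, a unique optimal control would have to be $0$. For the constant control $y$,
\[
J_\xi(y)=\lambda y^2+\Big(c+\frac{\sin y}y\Big)^2=J_\xi(0)+\Big(\lambda-\frac{c+1}3\Big)y^2+O(y^4).
\]
So $0$ is not optimal.

(d) Take $v_1=-c\,w(1)\mathbf 1_{\{s>1\}}$ and $v_2=y\,\mathbf 1_{\{s\le1\}}$. The cost is
\[
\lambda(y^2+c^2)+\big(\sqrt{1+y^2}-c\big)^2+1.
\]
Its second derivative in $y$ at $0$ is $2(\lambda+1-c)$, which is negative for $c>1+\lambda$.
\end{proof}

\begin{remark}
The data of Proposition \ref{prop}(c) satisfy (B1$'$)(i), (B2$'$) and (B3)(i) of \cite{BHY}, with any constant $l\ge\max(2,2\lambda)$. Those hypotheses force $2\lambda\le l$. Hence, for $l\ge2$ and $T=1$, no admissible value of $\lambda$ guarantees a unique optimal control for all initial states. The obstacle in the proof given there is the Lipschitz estimate for the adjoint pair: $D_xf^*P$ is not Lipschitz in $x$ when $P$ is unbounded. Theorem \ref{app}(b) supplies a valid large-$\lambda$ statement, and it allows nonlinear dependence on the control.

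Our results have the following limits. For $\delta>0$ the threshold depends on $T$. For nonaffine dynamics, uniqueness for \eqref{FB} is proved only among solutions satisfying \eqref{mp2}. For a volatility $\sigma_1(x,m)+\sigma_2v$ with nonlinear $\sigma_1$ and unbounded $U$, the covariance need not have bounded second differences when both terms act on the same noise, and then (A3) can fail. Finally, law invariance is essential to the proof, so the abstract problem of \cite[Sections 4--5]{BHY}, whose data need not be law invariant, is not covered.
\end{remark}

\appendix
\section{Proof of Lemma \ref{lem}}

\noindent\textbf{Step 1. A Gaussian comparison.}
We say that a law invariant functional $\varphi$ of quadratic growth is of \emph{class $(a,b,K)$} if
\[
\varphi+a\|\cdot\|^2\ \text{ and }\ b\|\cdot\|^2-\varphi\ \text{ are convex},\qquad|\varphi(\eta)-\varphi(\eta')|\le K\,\E|\eta-\eta'|.
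\]
A condition with an infinite constant is void. Such a $\varphi$ is continuous by \eqref{lip}.

Let $Y_0,Y_1\in L^2$ be conditionally Gaussian given a $\sigma$-field $\cG$, with conditional means $m_0,m_1$ and conditional covariances $\Sigma_0,\Sigma_1$. Put $S=\Sigma_1-\Sigma_0$. We claim that
\begin{equation}\label{gauss}
\varphi(Y_0)\le\varphi(Y_1)+\E\big[K|m_1-m_0|+a\tr S^++b\tr S^-\big].
\end{equation}
Let $\Sigma_2=\Sigma_0+S^+=\Sigma_1+S^-$. Let $Y_j'=m_j+\Sigma_2^{1/2}\mathcal N$, where $\mathcal N$ is a standard Gaussian vector independent of $\cG$.

In law, $Y_0'$ is the sum of $Y_0$ and a noise that is centered given $Y_0$ and has second moment $\E\tr S^+$. Applying \eqref{jensen} to $\varphi+a\|\cdot\|^2$ gives $\varphi(Y_0)\le\varphi(Y_0')+a\,\E\tr S^+$. Next, $\varphi(Y_0')\le\varphi(Y_1')+K\,\E|m_1-m_0|$. Finally, applying \eqref{jensen} to $b\|\cdot\|^2-\varphi$ gives $\varphi(Y_1')\le\varphi(Y_1)+b\,\E\tr S^-$. If $K$ or $b$ is infinite, the corresponding inequality is either an equality or trivial. This proves \eqref{gauss}.

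\medskip\noindent\textbf{Step 2. The discrete problem.}
Let $h=T/N\le1$, with $N$ a power of $2$, and let $t_i=ih$. For $z=(X,V)$ independent of the increments of $w$ after $t_i$, put
\[
S_i(z)=X+\int_{t_i}^{t_{i+1}}F(z,s)\,ds+\int_{t_i}^{t_{i+1}}A(z,s)\,dw(s).
\]
Its law depends only on $\PP_z$. A \emph{step control} is a sequence of square integrable $U$-valued variables $V_j$, each measurable at time $t_j$. Starting from $X_i=X$, it generates $X_{j+1}=S_j(X_j,V_j)$ and the cost
\[
J_i^h=\sum_{j=i}^{N-1}\int_{t_j}^{t_{j+1}}G(X_j,V_j,s)\,ds+G_T(X_N).
\]
The estimates \eqref{sde} hold for this scheme, uniformly in $h$ and $i$. Write $\|v\|_T^2=h\sum_j\|V_j\|^2$. By \eqref{lip},
\begin{equation}\label{coer}
J_i^h\ge(\lambda-C\kappa)\|v\|_T^2-C(1+\|X\|^2+\|v\|_T).
\end{equation}
We take $C_0$ at least as large as the constant here, so that $\lambda-C\kappa>0$.

Let $\Phi_i(X)$ be the infimum of $J_i^h$ over step controls for which each $V_j$ is a Borel function of $X_j$. It is law invariant. By \eqref{coer} and the use of a constant control, it has quadratic growth, uniformly in $h$ and $i$. The growth constant depends on $\lambda$ and $U$, but it does not enter $\alpha$, $\beta$ or $K$. From the definition, $\Phi_N=G_T$ and
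\[
\Phi_i(X)=\inf_{V=u(X)}\Psi_i(X,V),\qquad\Psi_i(z):=\int_{t_i}^{t_{i+1}}G(z,s)\,ds+\Phi_{i+1}(S_i(z)).
\]

Suppose that $\delta_1>0$. Run the scheme from $X$ and from $X'$ with the same step control, and let $\phi_j=\E|\Delta X_j|$. By (A4) and Gr\"onwall's inequality, applied conditionally on the information $\cG$ at time $t_i$,
\[
\E[|\Delta X_j|^2\,|\,\cG]\le C\Big(|X-X'|^2+h\sum_{i\le p<j}\phi_p^2\Big).
\]
Taking square roots and then expectations gives $\phi_j^2\le C(\phi_i^2+h\sum_{i\le p<j}\phi_p^2)$. Hence $\phi_j\le C\phi_i$, with constants depending only on $(L,T)$. By (A4) again, the two costs satisfy
\begin{equation}\label{L1}
|\Delta J_i^h|\le K\,\E|X-X'|
\end{equation}
for some $K=K(L,T)\ge L$. This is the constant $K$ of the lemma.

\medskip\noindent\textbf{Step 3. Backward induction.}
By (A1), there is $C_2=C_2(L)$ such that, for $z_0,z_1$ driven by the same $w$,
\begin{equation}\label{step}
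\|S_i(z_1)-S_i(z_0)\|^2\le\|\Delta X\|^2+C_2h\|\Delta z\|^2.
\end{equation}
Define $a_N=\kappa$, $b_N=\Lambda$, $a_i=a_{i+1}+h\eta_i$ and $b_i=b_{i+1}+h\eta_i'$, where
\begin{align*}
\eta_i&=\kappa+C_2a_{i+1}+2K\delta_1+2n(\Lambda a_{i+1}+\delta_2b_{i+1}),\\
\eta_i'&=\Lambda+C_2b_{i+1}+2K\delta_1+2n(\delta_2a_{i+1}+\Lambda b_{i+1}).
\end{align*}
If $\Lambda=\infty$, then $a_i=\eta_i=0$ and $b_i=\infty$. If $\Lambda<\infty$, the discrete Gr\"onwall inequality and $\delta\le\Lambda$ give $a_i+b_i\le C$. Then $\eta_i\le C(\delta+a_{i+1})$, and a second application gives $a_i+\eta_i\le C\delta$. We can therefore choose $C_0$ so that
\[
a_i\le\alpha,\qquad b_i\le\beta,\qquad\eta_i\le C_0\delta<\lambda\qquad\text{for all }i\text{ and }h.
\]

We claim that $\Phi_i$ is of class $(a_i,b_i,K)$ and that, for $i<N$,
\begin{equation}\label{rand}
\Phi_i(X)\le\Psi_i(X,V)\qquad\text{for every $U$-valued }V\in L^2.
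\end{equation}
The claim holds for $i=N$ by (A2) and (A4). Assume it for all indices larger than $i$, and write $a=a_{i+1}$, $b=b_{i+1}$.

Take square integrable $z_0,z_1$ with control components in $U$. Put $\vartheta=\theta(1-\theta)$ and $\bar S=(1-\theta)S_i(z_0)+\theta S_i(z_1)$. Given $(z_0,z_1)$, both $\bar S$ and $S_i(z_\theta)$ are Gaussian. Their means differ by $\int(\bar f_\theta-f_\theta)\,ds$, and their covariances differ by $\int(\bar\sigma_\theta\bar\sigma_\theta^*-\sigma_\theta\sigma_\theta^*)\,ds$, the integrals being over $[t_i,t_{i+1}]$. By (A3) and \eqref{gauss}, used in both directions,
\begin{align}
\Phi_{i+1}(S_i(z_\theta))&\le\Phi_{i+1}(\bar S)+2h\vartheta\big[K\delta_1+n(\Lambda a+\delta_2b)\big]\|\Delta z\|^2,\label{d1}\\
\Phi_{i+1}(\bar S)&\le\Phi_{i+1}(S_i(z_\theta))+2h\vartheta\big[K\delta_1+n(\delta_2a+\Lambda b)\big]\|\Delta z\|^2.\label{d2}
\end{align}
The second inequality is needed only when $\Lambda<\infty$.

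Combining \eqref{d1} with the semiconvexity of $\Phi_{i+1}$, with \eqref{step} and with (A2), we get
\begin{equation}\label{sc}
\Psi_i(z_\theta)\le(1-\theta)\Psi_i(z_0)+\theta\Psi_i(z_1)+\vartheta\big[a_i\|\Delta X\|^2-h(\lambda-\eta_i)\|\Delta V\|^2\big].
\end{equation}
In particular, $\Psi_i$ is convex in $V$ among $U$-valued variables. It is also continuous. So \eqref{jensen}, whose proof uses only averages of copies of $V$, gives $\Psi_i(X,\E[V|X])\le\Psi_i(X,V)$. Since $\E[V|X]$ is a $U$-valued function of $X$, this proves \eqref{rand}.

Now take $V_0,V_1$ nearly optimal for $X_0,X_1$ in \eqref{sc}, and apply \eqref{rand} to $z_\theta$. It follows that $\Phi_i+a_i\|\cdot\|^2$ is convex.

If $\Lambda<\infty$, take $V_0=V_1=V$. Then \eqref{d2}, the semiconcavity of $\Phi_{i+1}$, \eqref{step} and (A2) give
\[
(1-\theta)\Psi_i(X_0,V)+\theta\Psi_i(X_1,V)\le\Psi_i(X_\theta,V)+\vartheta b_i\|\Delta X\|^2.
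\]
Choose $V$ nearly optimal for $X_\theta$, and apply \eqref{rand} on the left. It follows that $b_i\|\cdot\|^2-\Phi_i$ is convex.

Finally, iterating \eqref{rand} shows that $\Phi_i$ is the infimum of $J_i^h$ over all step controls, in any filtration for which $w$ is a Wiener process. So \eqref{L1} gives the Lipschitz bound when $\delta_1>0$. The induction is complete.

\medskip\noindent\textbf{Step 4. Trial processes.}
Write $\Phi^h=\Phi_0$. We prove that every trial process satisfies
\begin{equation}\label{upper}
\limsup_{h\to0}\Phi^h(Y(0))\le\cJ(Y,v)+\E\int_0^T\big[K|e|+\pi(\Sigma)\big]ds.
\end{equation}
We may assume that the right side is finite. In particular, $e=0$ if $K=\infty$.

\emph{The case $\Lambda<\infty$.} Regard \eqref{trial} as a Lipschitz equation for $Y$ with data $(v,e,Z)$. The right side of \eqref{upper} is continuous in these data for $\|\cdot\|_T$, where we keep $e=0$ if $K=\infty$. Adapted processes that are constant on the intervals of some dyadic grid are dense, and the approximations of $v$ can be projected onto $U$. So we may assume that $(v,e,Z)$ is such a process.

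On a finer grid, define $Y_0=Y(0)$ and
\[
Y_{i+1}=Y_i+\int_{t_i}^{t_{i+1}}F(Y_i,v_i,s)\,ds+he_i+Z_i\big(B(t_{i+1})-B(t_i)\big).
\]
Given the past at time $t_i$, both $Y_{i+1}$ and $S_i(Y_i,v_i)$ are Gaussian, the latter being constructed with an independent Wiener process. Their means differ by $he_i$. Their covariances differ by $\int_{t_i}^{t_{i+1}}\Sigma^h\,ds$, where $\Sigma^h=Z_iZ_i^*-(AA^*)(Y_i,v_i,s)$. By \eqref{rand}, \eqref{gauss} and the sublinearity of $\pi$,
\begin{equation}\label{one}
\Phi_i(Y_i)\le\Phi_{i+1}(Y_{i+1})+\int_{t_i}^{t_{i+1}}\Big(G(Y_i,v_i,s)+\E\big[K|e_i|+\pi(\Sigma^h)\big]\Big)ds.
\end{equation}
As $h\to0$, the piecewise constant interpolation of $(Y_i)$ converges to $Y$ for $\|\cdot\|_T$, and $Y_N\to Y(T)$ in $L^2$. Hence $\Sigma^h\to\Sigma$ in $L^1$. Summing \eqref{one} over $i$ gives \eqref{upper}.

\emph{The case $\Lambda=\infty$.} Here $\alpha=0$, $e=0$ and $\Sigma\succeq0$ a.e. The last property must be preserved by the approximation, so we first rewrite the equation. Let $M=Z^\dagger A(Y,v,s)$, where $Z^\dagger$ is the Moore-Penrose inverse. Since $AA^*\preceq ZZ^*$, the matrix $M$ is a contraction and $ZM=A$. The matrix
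\[
O=\begin{pmatrix}M&(I-MM^*)^{1/2}\\(I-M^*M)^{1/2}&-M^*\end{pmatrix}
\]
is orthogonal and progressively measurable. Add an independent $k$-dimensional Wiener process $B'$, and set $d(\tilde w,w^\perp)=O^*\,d(B,B')$, where $\tilde w$ has dimension $k$. By L\'evy's theorem, $(\tilde w,w^\perp)$ is a Wiener process, and
\[
dY=F(Y,v,s)\,ds+A(Y,v,s)\,d\tilde w+\Theta\,dw^\perp,\qquad\Theta=Z(I-MM^*)^{1/2}.
\]
This is a Lipschitz equation with data $(v,\Theta)$, and $\cJ(Y,v)$ is continuous in these data. As before, we may assume that they are constant on the intervals of a dyadic grid. Use the scheme
\[
Y_{i+1}=S_i(Y_i,v_i)+\Theta_i\big(w^\perp(t_{i+1})-w^\perp(t_i)\big),
\]
with $S_i$ driven by $\tilde w$. Then \eqref{one} holds with $e_i=0$ and $\Sigma^h=\Theta_i\Theta_i^*$, for which $\pi(\Sigma^h)=0$. Summing and letting $h\to0$ gives \eqref{upper}.

\medskip\noindent\textbf{Step 5. Identification of the limit.}
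Choose feedbacks whose discrete cost from $\xi$ is at most $\Phi^h(\xi)+h$. They define a piecewise constant control $v^h$, adapted to $\xi$ and $w$. By \eqref{coer}, $\|v^h\|_T$ is bounded as $h\to0$.

Let $X^h$ be the continuous interpolation of the scheme, and let $\lfloor s\rfloor$ be the last grid point not exceeding $s$. By (A1) and Gr\"onwall's inequality, the true state $X$ under $v^h$ satisfies
\[
\sup_s\|X(s)-X^h(s)\|^2\le C\int_0^T\|X^h(s)-X^h(\lfloor s\rfloor)\|^2ds\le Ch\big(1+\|\xi\|^2+\|v^h\|_T^2\big).
\]
By \eqref{lip}, the discrete and continuous costs of $v^h$ differ by $O(\sqrt h)$. Hence
\[
\Phi(\xi)\le\liminf_{h\to0}\Phi^h(\xi).
\]
On the other hand, every controlled state is a trial process with $e=0$ and $\Sigma=0$. So \eqref{upper} gives $\limsup_{h\to0}\Phi^h(\xi)\le\Phi(\xi)$.

Therefore $\Phi=\lim_{h\to0}\Phi^h$. This limit is law invariant, has quadratic growth and does not depend on $\cF_0$, and \eqref{upper} becomes \eqref{comp}. \qed

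\end{document}
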